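# The Price of Routing for Multicasting Independent and Correlated Sources over Networks of Bounded Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han has characterized when correlated sources can be multicast to several sinks over an acyclic network. The codes involved combine source coding with network coding, and the characterization does not tell how much is lost by routing instead. We study this loss for networks of noiseless links, with cycles allowed, in which the capacity leaving any set of non-sink nodes is at most $\beta$ times the capacity entering it. We determine the worst-case factor by which the capacities must be enlarged before Slepian–Wolf coding followed by routing can replace an arbitrary code. For independent sources it is $\Theta(\beta\log\log\beta/\log\beta)$ as $\beta\to\infty$, and this order is attained with a single source. For correlated stationary ergodic sources it is exactly $\beta$, even if routing is replaced by any network code for independent messages. In particular, separation is optimal and network coding is unnecessary when every link has the same capacity in both directions. For correlated sources over undirected networks, the worst-case factor is exactly 2.

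## I. Introduction

Ahlswede, Cai, Li and Yeung [1] have shown that one source can be multicast at the min-cut rate if the nodes are allowed to code. Han [2] had earlier treated correlated sources with one sink, where Slepian–Wolf coding followed by routing is optimal. The two results are unified in Han [3]: correlated sources are transmissible to all the sinks of an acyclic network if and only if their conditional entropy rates lie below the capacity function of the network. See also Ho *et al.* [4].

Two further issues are raised in [3]. One is whether source coding can be *separated* from network coding. The other is when *routing* is enough. Neither simplification is free in general. Ramamoorthy, Jain, Chou and Effros [5] have shown that separation may fail, and have introduced the "price of separation" to measure the failure. The loss of routing is unbounded over directed networks even for one source (Agarwal and Charikar [6], Zosin and Khuller [7]).

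Communication links, however, usually have some capacity in the reverse direction, and for a *single* source this is known to limit the loss. Routing is optimal on Eulerian networks by a theorem of Bang-Jensen, Frank and Jackson [8]. It loses at most a factor 2 on undirected networks (Li, Li and Lau [9]). When the capacities of opposite links differ by a factor of at most $\beta$, Yin *et al.* [10] bound the loss by $\beta$ and give examples of order $\sqrt\beta$.

The present paper determines the worst-case loss as a function of the imbalance $\beta$, for any numbers of sources and sinks. For independent sources, and already for a single source, the order is neither $\sqrt\beta$ nor $\beta$ but
$$\beta\,\frac{\log\log\beta}{\log\beta}.$$
For correlated sources the loss is exactly $\beta$, and so is the price of separation. Correlation therefore changes the order of the loss. The upper bounds need the imbalance to be bounded only across sets of non-sink nodes. The lower bounds hold even when it is bounded link by link.

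Section II gives the definitions. Section III states the main results and proves the upper bounds. Section IV contains two examples, which prove the lower bounds. Section V deals with undirected networks.

## II. Preliminaries and Notations

### A. Communication networks

A network $\mathcal N=(V,E,C)$ is a finite directed graph, possibly with cycles, whose edges $(i,j)$ are noiseless channels of capacity $c_{ij}\ge0$. We write $\alpha\mathcal N$ for the network with all capacities multiplied by $\alpha$. For $M\subset V$, the total capacity of the edges from $M$ to its complement is denoted by $c(M,\overline M)$.

We fix nonempty sets $\Phi$ of source nodes and $\Psi$ of sink nodes, which may intersect, and put $p=|\Phi|$. Any node outside $\Psi$ is called a *relay*. We assume that every sink can be reached from every source along edges of $E$, possibly of capacity zero.

**Definition 2.1** (*imbalance*). Let $1\le\beta<\infty$. The network has *imbalance at most* $\beta$ if
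$$c(M,\overline M)\le\beta\,c(\overline M,M)\qquad(\forall M\subset V\setminus\Psi).\tag{1}$$

Condition (1) holds in particular if $c_{ij}\le\beta c_{ji}$ for all $i,j$. It fails if a relay has outgoing capacity but no incoming capacity, as do the source nodes in the acyclic model of [3].

**Lemma 2.1.** Condition (1) holds if and only if there are numbers $g_e$ with $c_e\le g_e\le\beta c_e$ such that, at every relay, the total of $g$ on the incoming edges is at least its total on the outgoing edges.

*Proof.* Given $g$, we have $c(M,\overline M)\le g(M,\overline M)\le g(\overline M,M)\le\beta c(\overline M,M)$.

Conversely, contract $\Psi$ to one node and give each edge the bounds $[c_e,\beta c_e]$. Add an edge with bounds $[0,\infty)$ from every relay to the contracted node. By Hoffman's theorem [11], a circulation exists if, for every node set, the lower bounds on the leaving edges total at most the upper bounds on the entering edges. For sets of relays this is (1), and for the other sets it is trivial. The circulation gives $g$. ∎

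### B. Sources

Node $s\in\Phi$ observes a process $X_s$ with a finite alphabet. The joint process $X_\Phi$ is stationary and ergodic. For $S\subset\Phi$ we write $X_S=(X_s)_{s\in S}$ and $\overline S=\Phi\setminus S$. The symbol $H$ denotes entropy rate. The function $S\mapsto H(X_S)$ is a polymatroid.

### C. Encoding and decoding

A code of block length $n$ is a finite sequence of transmissions, whose order and lengths are fixed in advance. Each transmission sends over some edge $(i,j)$ a binary string. This string is a function of the source block at $i$, if any, and of what $i$ has received so far.

**Definition 2.2** (*transmissibility*). $X_\Phi$ is *transmissible* over $\mathcal N$ if, for all $\tau,\varepsilon>0$ and all large $n$, some code sends at most $n(c_{ij}+\tau)$ bits over each edge and lets every sink reproduce $X_\Phi^n$ with error probability at most $\varepsilon$.

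**Definition 2.3** (*separability*). $X_\Phi$ is *separable* over $\mathcal N$ if these codes can be chosen in the following form.

1. Each source $s$ computes from $X_s^n$ some fixed-length binary *indices*, each addressed to a set of sinks.
2. A network code delivers every index to its addressees. It also does so, with error probability at most $\varepsilon$, when the indices are replaced by independent uniform strings of the same lengths.
3. Each sink decodes from the indices addressed to it.

An *$s$-tree* is a tree in the network that is directed away from its root $s$. It may consist of $s$ alone. It is *complete* if it contains every sink.

**Definition 2.4** (*routability*). $X_\Phi$ is *routable* over $\mathcal N$ if the $s$-trees ($s\in\Phi$) can be given nonnegative weights so that the trees using any edge $e$ have total weight at most $c_e$, and
$$H(X_S|X_{\overline S})\le\sum_{s\in S}R_s^t\qquad(\forall S\subset\Phi,\ \forall t\in\Psi).\tag{2}$$
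Here $R_s^t$ is the total weight of the $s$-trees containing $t$.

Thus each tree carries one index, the nodes only copy and forward, and each sink receives a rate vector in the Slepian–Wolf region.

### D. Capacity functions

Following [3], let $\rho_t(S)$ be the minimum of $c(M,\overline M)$ over all $M$ with $S\subset M$ and $t\notin M$. It is infinite if $t\in S$. Put $\rho_{\mathcal N}(S)=\min_{t\in\Psi}\rho_t(S)$. Han's *matching condition* is
$$H(X_S|X_{\overline S})\le\rho_{\mathcal N}(S)\qquad(\emptyset\ne\forall S\subset\Phi).\tag{3}$$

**Lemma 2.2.** Routability implies separability, separability implies transmissibility, and transmissibility implies (3).

*Proof.* Given the weights of Definition 2.4, add a complete $s$-tree of small weight for every $s$. Then (2) is strict for $S\neq\emptyset$. Send along each $s$-tree an independently chosen random bin index of $X_s^n$, at a rate equal to the weight of the tree. By Cover's proof of the Slepian–Wolf theorem [12], the average error probability at each sink tends to zero. Hence one choice of the bins is good for all sinks.

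The second implication is immediate. For the third, let $S\subset M$ and $t\notin M$. Everything seen by $t$ is a function of $X^n_{\overline S}$ and of the strings sent from $M$ to $\overline M$. Fano's inequality gives $H(X_S|X_{\overline S})\le c(M,\overline M)$. ∎

## III. Main Results

Put $\gamma(\beta)=\beta\ln\ln\beta/\ln\beta$.

**Theorem 3.1** (*independent sources*). There are absolute constants $\kappa_1,\kappa_2>0$ such that the following holds for all sufficiently large $\beta$.

a) Let $\mathcal N$ have imbalance at most $\beta$. If mutually independent sources satisfy (3), then they are routable over $\kappa_2\gamma(\beta)\mathcal N$, using complete trees only.

b) There is a network with $c_{ij}\le\beta c_{ji}$ for all $i,j$, and a single memoryless source transmissible over it, which is not routable over $\alpha\mathcal N$ for any $\alpha<\kappa_1\gamma(\beta)$.

**Theorem 3.2** (*correlated sources*). Let $\beta\ge1$.

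a) Let $\mathcal N$ have imbalance at most $\beta$. If $X_\Phi$ satisfies (3), then it is routable over $\beta\mathcal N$.

b) There is a network with $c_{ij}\le\beta c_{ji}$ for all $i,j$, and a memoryless $X_\Phi$ transmissible over it, which is not separable over $\alpha\mathcal N$ for any $\alpha<\beta$.

Taking $\beta=1$ and using Lemma 2.2, we obtain a separation theorem.

**Corollary 3.1.** Suppose that every relay has at least as much incoming as outgoing capacity, as is the case when $c_{ij}=c_{ji}$ for all $i,j$. Then routability, separability, transmissibility and condition (3) are equivalent.

**Remark 3.1.** As in [5], different sinks may receive different rate vectors. The narrower notion of separation in [3] requires one vector for all sinks, and its price is unbounded even for $\beta=1$. Take two nodes, each a source and a sink, that observe uniform bits differing with probability $\delta$. Capacity $h(\delta)$ in each direction is enough, where $h$ is the binary entropy. A common rate vector needs total capacity $1+h(\delta)$.

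**Remark 3.2.** The proof of Theorem 3.1 a) starts from the duality between tree packing and Steiner trees used in [6]. It grows and contracts sets as in Edmonds' arborescence algorithm [13], and its choice of a cheap level is in the spirit of Borchers and Du [14]. The proof of Theorem 3.2 a) uses the splitting-off technique for Eulerian digraphs [8], [15] to reduce the problem to a theorem of Durand de Gevigney, Nguyen and Szigeti [16].

### E. Proof of Theorem 3.1 a)

*1) Reduction to short trees.* Put $R_s=H(X_s)$ for $s\in\Phi$, and $R_v=0$ for the other nodes. We may assume by scaling that $\sum_sR_s=1$. By (3) and the max-flow min-cut theorem, for each sink $t$ there is a flow within the capacities that carries $R_s$ from each $s$ to $t$. Equivalently, there is a random simple path $P_t$ ending at $t$ such that
$$\Pr\{P_t\text{ starts at }v\}=R_v,\qquad\Pr\{e\in P_t\}\le c_e.\tag{4}$$

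Consider all ways of distributing the weight $R_s$ among complete $s$-trees, for every $s$. The resulting vectors of edge loads form a polytope. By the separating hyperplane theorem, it contains a point below $\alpha C$ provided that, for all edge lengths $\ell_e\ge0$, there are complete $s$-trees $T_s$ with
$$\sum_sR_s\,\ell(T_s)\le\alpha\sum_ec_e\ell_e.$$
By continuity and homogeneity it is enough to treat positive integer lengths.

Replace each edge $e$ by a path of $\ell_e$ edges of capacity $c_e$. This preserves (4), and by Lemma 2.1 it preserves (1). So we may assume that all lengths are 1. Put $\Lambda=\sum_ec_e$. For any integer $K\ge16$, with $\theta=2\ln\ln K$, we shall find complete trees whose numbers of edges satisfy
$$\sum_sR_s|T_s|\le\theta\Big(\frac{96\beta}{\ln K}+224K^3\Big)\Lambda.\tag{5}$$
The choice $K=\lceil\beta^{1/4}\rceil$ then proves the assertion.

By (4),
$$\sum_sR_s\operatorname{dist}(s,t)\le\Lambda\qquad(\forall t\in\Psi).\tag{6}$$
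This settles the case $|\Psi|=1$. Otherwise $|\Psi|\le2\Lambda$, because the capacity entering a sink $t$ is at least $1-R_t$.

*2) Heights.* The *height* $\eta(v)$ of a node is the distance from $\Psi$ to $v$. When it is finite, let $o(v)$ be a fixed sink attaining this distance. For an integer $m\ge0$, let $b(m)$ be the total capacity of the edges $(u,v)$ with $\eta(u)>m\ge\eta(v)$.

The set $\{\eta>m\}$ contains no sink, and every edge entering it has a tail of height exactly $m$. Hence (1) gives
$$\sum_{m\ge0}b(m)\le\beta\Lambda.\tag{7}$$
This is the only use of the imbalance.

*3) Groups.* We maintain a set $F$ of edges and a partition of $\Psi$ into *groups*. Each group $\Gamma$ has a *shadow* $U_\Gamma$, with $\Gamma\subset U_\Gamma\subset V$, and an integer $y_\Gamma$. They satisfy the following invariant.

> (I) For every $v\in U_\Gamma$ there are at most $y_\Gamma$ edges which, together with $F$, contain paths from $v$ to all sinks of $\Gamma$.

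A group may have one *pointer*, which leads to a group having a sink in its shadow. A group without a pointer is *active*. Initially $F$ is empty and the groups are active singletons, with $U_\Gamma=\Gamma$ and $y_\Gamma=0$. The *cost* of a state is $|F|+\sum_\Gamma y_\Gamma$. We use three operations.

* *Growing* $\Gamma$. Add to $U_\Gamma$ the tails of all edges entering it, and increase $y_\Gamma$ by 1.
* *Linking* an active $\Gamma$ at a node $v\in U_\Gamma$ of finite height. Add to $F$ a fixed shortest path from $o(v)$ to $v$, add $o(v)$ to $U_\Gamma$, and let $\Gamma$ point to the group of $o(v)$. This costs at most $\eta(v)$, and nothing if $v$ has been used before.
* *Merging* a cycle of pointers, possibly of length one. Replace its groups by their union, which is active. Unite their shadows, add their numbers $y_\Gamma$, and redirect the pointers that lead to them.

The first two operations clearly preserve (I). So does the third: from a node in one of the shadows we reach the corresponding group, then the group of the cycle that points to it, and so on around the cycle.

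Cycles are always merged, so the pointers form a forest. Suppose that $q$ groups are active, and choose one sink in each. By (I), all sinks can be reached from the chosen ones using a number of edges that is at most the cost. By (6), there are therefore complete trees with
$$\sum_sR_s|T_s|\le\text{cost}+q\Lambda.\tag{8}$$

Put $w_j=K^j$, and let $J\ge0$ be least with $w_J\ge\Lambda$. We run phases $j=0,\dots,J-1$. Let $q_j$ be the number of active groups before phase $j$, and $q_J$ the final number. Parts 4)–7) describe phase $j$, with $w=w_j$.

*4) Growth.* At the start of the phase, every active group receives a *voucher* of value $w$, which replaces its old one. In any merger only one voucher is kept, and it is one of the largest value.

Call $v$ *cheap* if $\eta(v)$ is at most the value of the voucher held by the group of $o(v)$. Sinks are cheap, and a cheap node stays cheap.

To *clean up* is to repeat the following as long as possible: if an active $\Gamma$ has a cheap node $v\in U_\Gamma$ with $o(v)\notin\Gamma$, link $\Gamma$ at $v$. There are two cases.

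* No cycle is closed. Then the number of active groups drops by one, and the link costs at most $w$.
* A cycle is closed. We call the merged group the *successor* of $\Gamma$, and let it keep the voucher of $\Gamma$, of value $w$. The discarded voucher of the group of $o(v)$ pays for the link.

The phase begins with a clean-up. Then, $2w$ times, we grow every active group and clean up. Over all phases, growing costs at most $2\sum_{j<J}w_jq_j$, and each of the two kinds of links costs at most $\sum_{j<J}w_jq_j$. The total cost of this part is thus at most
$$4\sum_{j<J}w_jq_j.\tag{9}$$

Call the groups that are now active *survivors*. Tracing a survivor $\Gamma$ back through its predecessors, we obtain their shadows
$$U^0\subset U^1\subset\dots\subset U^{2w}=U_\Gamma$$
after the successive clean-ups. An edge entering $U^i$ has its tail in $U^{i+1}$. Call an edge $(u,v)$ *private* to $\Gamma$ if $\eta(v)\le w$ and the edge enters $U^i$ for some $i<w$.

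**Lemma 3.1.** Over all phases, each edge is private to at most one survivor.

*Proof.* Let $(u,v)$ be private to $\Gamma$. As $\eta(v)\le w$, we have $o(v)\in U^{i+w}\subset U_\Gamma$. Sinks are cheap, so the last clean-up ensures that $o(v)\in\Gamma$. This determines $\Gamma$ within the phase.

From now on $v$ is cheap, and $u$ lies in the shadow of the group of $o(v)$. After any later clean-up, an active group whose shadow contains $v$ must contain $o(v)$. Its shadow then also contains $u$, so $(u,v)$ does not enter it. ∎

Let $a_j$ be the total capacity of the edges that are private in phase $j$. By the lemma, $\sum_ja_j\le\Lambda$. Call a survivor *paid* if its private edges have total capacity at least $w/4$. At most $4a_j/w$ survivors are paid.

*5) A measure on the unpaid shadows.* For integers $w\le m<K^3w$, put $\mu_m(v)=0$ if $\eta(v)>m$, and otherwise
$$\mu_m(v)=R_v+\sum_{u:\,\eta(u)>m}c_{uv}+\frac2w\,\mathbf 1\{\eta(v)>w\}\sum_uc_{uv}.$$

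**Lemma 3.2.** Every unpaid survivor $\Gamma$ has $\mu_m(U_\Gamma)\ge1/2$.

*Proof.* Choose a sink $t\in U^0$. By (4) and Markov's inequality, with probability at least $1/2$ the path $P_t$ has fewer than $w/2$ edges private to $\Gamma$. For such a path, let $P'$ be its longest final segment inside $U_\Gamma$. One of three cases occurs.

* $P'$ has a node of height greater than $m$. Since it ends at height 0, it has an edge $(u,v)$ with $\eta(u)>m\ge\eta(v)$.
* All heights on $P'$ are at most $m$, and $P'=P_t$. Then $P_t$ starts at a node of $U_\Gamma$ of height at most $m$.
* All heights on $P'$ are at most $m$, and $P'\ne P_t$. Then $P_t$ enters $U^{w-1},\dots,U^0$ by $w$ distinct edges with heads on $P'$. More than $w/2$ of them are not private, so their heads have heights in $(w,m]$.

By (4), the probabilities of these cases are bounded by the second, first and third terms of $\mu_m(U_\Gamma)$, respectively. ∎

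Let $a'_j$ be the total capacity of the edges whose heads have heights in $(w,K^3w]$. Put
$$e_j=w+2a'_j,\qquad B_j=\sum_{w\le m<K^3w}b(m).$$
Each height occurs in at most three phases, and $\sum_{j<J}w_j\le2\Lambda$. With (7) we obtain
$$\mu_m(V)\le b(m)+\frac{e_j}{w},\qquad\sum_je_j\le8\Lambda,\qquad\sum_jB_j\le3\beta\Lambda.\tag{10}$$

*6) Trial pointers.* For $m=w,\dots,K^2w-1$ in turn, repeat the following as long as possible. Find an unpaid survivor $\Gamma$ with no trial pointer, and a node $v\in U_\Gamma$ with $\eta(v)\le m$, such that $o(v)$ lies outside the tree of real and trial pointers headed by $\Gamma$. Give $\Gamma$ a *trial pointer* to the group of $o(v)$, and record $v_\Gamma=v$ and $m_\Gamma=m$. No cycle is created, and no link is made yet.

Let $\nu(m)$ be the number of unpaid survivors that have no trial pointer after step $m$. Their sets $U_\Gamma\cap\{\eta\le m\}$ are disjoint, because $o$ maps them into different pointer trees. Lemma 3.2 gives $\nu(m)\le2\mu_m(V)$. Hence, by (10),
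$$\Delta_j:=\sum_{w\le m<K^2w}\nu(m)\le2B_j+2K^2e_j.\tag{11}$$
A group with a trial pointer is counted $m_\Gamma-w$ times in $\Delta_j$, so $\sum_\Gamma m_\Gamma\le wq_j+\Delta_j$. At most $\Delta_j/((K^2-1)w)$ unpaid survivors never receive a trial pointer.

*7) Hubs.* The sum of $1/m$ over $K^2w\le m<K^3w$ is at least $\ln K$. So some $m^*$ in this range has $m^*b(m^*)\le B_j/\ln K$, and therefore
$$m^*\mu_{m^*}(V)\le\frac{B_j}{\ln K}+K^3e_j.$$
Declare each node $v$ a *hub*, independently, with probability $\min\{1,\theta\mu_{m^*}(v)\}$. Hubs have height at most $m^*$.

Call a group with a trial pointer *missed* if its shadow contains no hub. By Lemma 3.2, this has probability at most $\exp(-\theta/2)=1/\ln K$. We can therefore fix a set $Q$ of hubs such that
$$2m^*|Q|+\sum_{\Gamma\text{ missed}}m_\Gamma\le2\theta\Big(\frac{B_j}{\ln K}+K^3e_j\Big)+\frac{wq_j+\Delta_j}{\ln K}.\tag{12}$$

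Now link simultaneously all groups that have trial pointers. A missed group is linked at $v_\Gamma$, and any other at a hub in its shadow. Then merge the cycles. This ends the phase. The cost $G_j$ of these links is at most $m^*|Q|+\sum_{\Gamma\text{ missed}}m_\Gamma$.

The trial pointers created no cycle, so every cycle contains the group of $o(v)$ for some hub $v$. The cycles are disjoint, so there are at most $|Q|$ of them. Consequently
$$q_{j+1}\le\frac{4a_j}{w}+\frac{\Delta_j}{(K^2-1)w}+|Q|,$$
and so $w_{j+1}q_{j+1}\le4Ka_j+2\Delta_j/K+m^*|Q|$.

*8) Summation.* We combine the last inequality with (11) and (12). Since $\theta\ge2$ and $2/K\le1/\ln K\le1/2$, the result is
$$G_j+w_{j+1}q_{j+1}\le\frac12w_jq_j+\frac{4\theta B_j}{\ln K}+3\theta K^3(a_j+e_j).$$
Put $G=\sum_{j<J}G_j$ and $W=\sum_{j\le J}w_jq_j$. Summing over $j$, and using (10) and $q_0\le2\Lambda$, we get
$$G+\frac W2\le\theta\Big(\frac{12\beta}{\ln K}+28K^3\Big)\Lambda.$$
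By (8), (9) and $\Lambda\le w_J$, there are complete trees with $\sum_sR_s|T_s|\le G+4W$. This proves (5). ∎

### F. Proof of Theorem 3.2 a)

We first treat a discrete problem. Each node $v$ of a loopless directed multigraph holds a set $Z_v$ of elements of a matroid of rank $k$, with rank function $r$. Each edge may be used once, to give its head a copy of one element held by its tail. Let $d^-(U)$ and $d^+(U)$ count the edges entering and leaving $U$, and put
$$Z_U=\bigcup_{v\in U}Z_v,\qquad f(U)=d^-(U)+r(Z_U).$$

**Lemma 3.3** ([16, Theorem 1.6]). Suppose that the sets $Z_v$ are independent and partition the ground set, and that $f(U)\ge k$ for all $U\ne\emptyset$. Then there are edge-disjoint directed trees, one for each element and rooted at the node holding it, such that the elements whose trees contain any given node form a base.

**Lemma 3.4.** Suppose that $f(U)\ge k$ whenever $U$ meets $\Psi$, and that $d^-(v)\ge d^+(v)$ at every relay. Then the edges can be used so that every sink obtains a set of rank $k$.

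*Proof.* Call $U$ *tight* if it meets $\Psi$ and $f(U)=k$. Let $e(\cdot,\cdot)$ count the edges joining two sets in either direction. For node sets $A,B$ with $I=A\cap B$, counting edges gives
$$\begin{aligned}d^-(A)+d^-(B)&=d^-(I)+d^-(A\cup B)+e(A\setminus B,B\setminus A)\\&=d^-(A\setminus B)+d^-(B\setminus A)+e(I,\overline{A\cup B})+d^-(I)-d^+(I).\end{aligned}$$
Since $r$ is submodular and monotone, tight sets $A,B$ have the following properties.

(i) If $I$ meets $\Psi$, then $I$ and $A\cup B$ are tight, and $e(A\setminus B,B\setminus A)=0$.

(ii) Otherwise $d^-(I)\ge d^+(I)$. Hence $A\setminus B$ and $B\setminus A$ are tight, and $e(I,\overline{A\cup B})=0$.

We use induction on the number of edges. If no edge leads from a relay to a sink, apply Lemma 3.3 to the subgraph on $\Psi$. For this, replace each $Z_v$ by a maximal independent subset, and regard copies of an element at different nodes as parallel elements.

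Otherwise take an edge $(v,t)$ from a relay to a sink. If it enters no tight set, delete it. If it enters one, then by (i) there is a largest such set $A$. If some element of $Z_v$ lies outside the span of $Z_A$, send it to $t$ and delete the edge. Every tight set that loses an edge then gains rank. In both cases the hypotheses persist, and induction applies.

There remains the case in which $Z_A$ spans $Z_v$. We shall replace $(v,t)$ and a suitable edge $(u,v)$ by one edge $(u,t)$, which stands for forwarding through $v$. This preserves the degree condition. It lowers $f(U)$, by one, only if $U$ contains $u,t$ but not $v$, or contains $v$ but neither $u$ nor $t$. Let $\mathcal B$ be the family of tight sets that contain $v$ but not $t$. It suffices to find an edge $(u,v)$ with $u$ outside $A$ and inside every member of $\mathcal B$.

If $\mathcal B$ is empty, such an edge exists because $f(A\cup\{v\})\ge f(A)$.

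Otherwise, the edge $(v,t)$ excludes (ii) for any two members of $\mathcal B$, so $\mathcal B$ has a smallest member $B$. The same edge excludes (i) for $A$ and $B$. Thus $B\setminus A\in\mathcal B$, and so $A\cap B=\emptyset$. If no edge into $v$ came from $B$, then
$$f(B\setminus\{v\})\le f(B)-d^-(v)+d^+(v)-1<k,$$
although $B\setminus\{v\}$ meets $\Psi$. Hence there is an edge $(u,v)$ with $u\in B$, as required. ∎

We now prove Theorem 3.2 a). Take $g$ from Lemma 2.1. It is a nonnegative combination of at most $|E|$ cycles and paths, where every path starts at a node with more outflow than inflow, hence at a sink.

Fix an integer $N$. Multiply the coefficients by $N$ and round them up. This gives a multigraph with between $Ng_e$ and $Ng_e+|E|$ copies of each edge $e$, in which $d^-(v)\ge d^+(v)$ at every relay.

Put $k=\lfloor NH(X_\Phi)\rfloor$ and
$$h_N(S)=\min\big\{k,\ \lceil NH(X_S)\rceil+|S|(2p-|S|)\big\}.$$
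The function $x(2p-x)$ increases on $[0,p]$ and has second difference $-2$, which absorbs the rounding. So $h_N$ is an integer polymatroid. Let $Z_s=\{s\}\times\{1,\dots,k\}$ for $s\in\Phi$, and $Z_v=\emptyset$ for the other nodes. By the standard construction of a matroid from a polymatroid [11],
$$r(Y)=\min_{S\subset\Phi}\{h_N(S)+|Y\setminus Z_S|\}$$
is a matroid rank function on $Z_\Phi$. It has rank $k$, and $r(Z_S)=h_N(S)$.

If $U$ meets $\Psi$, then (3) gives $g(\overline U,U)+H(X_{\Phi\cap U})\ge H(X_\Phi)$, and hence $f(U)\ge k$. So Lemma 3.4 applies. By the formula for $r$, the number of elements of $Z_S$ obtained by any sink is at least
$$k-h_N(\overline S)\ge NH(X_S|X_{\overline S})-p^2-2.$$

If we retain only the first arrival of an element at each node, every element of $Z_s$ travels along an $s$-tree. Give this tree the weight $1/N$. The load on $e$ is at most $\beta c_e+|E|/N$, and (2) holds up to an error $(p^2+2)/N$. There are finitely many trees and their weights are bounded. A limit point as $N\to\infty$ therefore satisfies Definition 2.4 for $\beta\mathcal N$. ∎

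## IV. Examples

*Example 1* (proof of Theorem 3.1 b)). We combine the network of Zosin and Khuller [7] with the standard set-cover instance over $\mathbb F_2$ [17]. Every fan-out toward the sinks is replaced by a binary tree, which makes the reverse edges hard to exploit. Put
$$L=\lceil\log_2\beta\rceil,\qquad a=2^L,\qquad k=a^2,\qquad d=\lfloor\tfrac12\log_2L\rfloor,$$
and take $\beta$ so large that $d\ge2$.

*1) The block.* A *block* has an entry node $s$ and sinks $(i,z)$, where $1\le i\le k$ and $0\ne z\in\mathbb F_2^d$. For each nonzero $y\in\mathbb F_2^d$ it has *junctions* $[i,y]$, $1\le i\le k$, and the following two parts.

* The *upper part* of $y$ has its own node for each $(a-1)$-subset $A$ and each $a$-subset $B$ of $\{1,\dots,k\}$. There are edges $s\to A$, and edges $A\to B$ for $A\subset B$. Each $B$ has one edge to the root of a full binary tree of depth $L$, whose leaves are the junctions $[i,y]$, $i\in B$. All these edges have capacity $2^{1-d}/\binom{k-1}{a-1}$.
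* For each $i$, a *lower tree* is a full binary tree of depth $d-1$. Its root is $[i,y]$, and its leaves are the sinks $(i,z)$ with $z\cdot y=1$. Its edges have capacity $2^{1-d}$.

The trees are directed toward their leaves and share only junctions and sinks. Call all these edges *forward*. For each forward edge add a *reverse* edge with $1/\beta$ times its capacity.

For fixed $i$ and $y$, the paths $s\to B\setminus\{i\}\to B\to\dots\to[i,y]$, with $B\ni i$, are edge-disjoint. Together they carry a flow of $2^{1-d}$. Each $z$ has $z\cdot y=1$ for $2^{d-1}$ vectors $y$. So every sink can receive a unit flow from $s$ on forward edges.

*2) Lengths.* Give each edge $s\to A$ length $a$, and each edge leaving a node $B$ length 1. In every binary tree, give the reverse edge from a node to its parent a length equal to the number of leaves below the sibling of that node. All other edges have length 0. Summing over these classes, and using $a\le k/\beta$ and $d2^d\le L$, we get
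$$\sum_ec_e\ell_e\le4a+2a+\frac k\beta\,(2+2L+d2^d)\le\frac{(8+3L)k}{\beta}.\tag{13}$$

We claim that every $s$-tree $T$ containing all sinks of the block has length at least $kd$. Call a junction *fed* if $T$ enters it by a forward edge.

In the upper part of $y$, label $s$ by the empty set, and label $A$ and $B$ by themselves. Label a tree node by the set of $i$ for which $[i,y]$ lies at or below it. Let $[i,y]$ be fed, and consider the path in $T$ leading to it, from the last previous node that is $s$ or a junction. This stretch lies in the upper part of $y$ and starts at a node whose label omits $i$. So one of its edges introduces $i$ into the label. Only three kinds of edges introduce elements:

* an edge $s\to A$, which introduces fewer elements than its length;
* a reverse tree edge, which introduces as many elements as its length;
* an edge $A\to B$, which introduces one element and is followed on the path by an edge of length 1 leaving $B$.

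Since $T$ enters each $B$ at most once, its length in the upper parts is at least the number of fed junctions.

Now fix $i$, and suppose that only $m<d$ junctions $[i,y]$ are fed. At least $2^{d-m}-1\ge d-m$ nonzero vectors $z$ are orthogonal to all the corresponding $y$. The path in $T$ to such a sink $(i,z)$ last enters the lower trees at a fed junction, and $(i,z)$ does not lie below that junction. So the path uses a reverse edge of a lower tree at which $(i,z)$ comes to lie below the current node. A reverse edge does this for as many sinks as its length. Thus $T$ has length at least $d-m$ in the lower trees of $i$. Summing over $i$ proves the claim.

*3) The cascade.* Definition 2.4 allows incomplete trees, so one more step is needed. Start with one block. At each of its sinks attach a new block having that sink as entry node. Continue until there are $D=\lceil2\beta k2^d\rceil+1$ levels. Let $\Psi$ consist of the sinks of all blocks, and let the first entry node observe independent fair bits. The forward edges form an acyclic network with a unit flow to every sink, so the source is transmissible by [1].

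Suppose that it is routable over $\alpha\mathcal N$. We may assume $\alpha\le\beta$. Let $\omega(v)$ be the total weight of the trees containing $v$. A block can be entered only through its entry node. Hence a tree reaches a sink $v$ only through the forward edges into $v$, whose total capacity in $\mathcal N$ is 1. Thus $1\le\omega(v)\le\beta$.

Let $v_1$ be a sink of the first block. For $m<D$, let $v_{m+1}$ minimize $\omega$ among the sinks of the block attached at $v_m$. For some $m$,
$$0\le\omega(v_m)-\omega(v_{m+1})\le\frac\beta{D-1}.$$
The trees that contain $v_m$ but miss some sink of its block then have total weight at most $k2^d\beta/(D-1)\le1/2$. So trees of total weight at least $1/2$ connect $v_m$ to all sinks of that block, within the block. The claim and (13) give
$$\frac{kd}2\le\alpha\,\frac{(8+3L)k}\beta,\qquad\text{that is,}\qquad\alpha\ge\frac{\beta d}{16+6L}.$$
The right-hand side has the order of $\gamma(\beta)$. ∎

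*Example 2* (proof of Theorem 3.2 b)). Take an integer $q\ge2\beta$, and independent sequences $Y_1,\dots,Y_q$ of independent fair bits. The network is a star with center $v_0$ and sinks $t_1,\dots,t_q$. The edges $(v_0,t_j)$ have capacity 1, and the edges $(t_j,v_0)$ have capacity $1/\beta$. For all $i\ne j$ there is a source node $s_{ji}$ observing $Y_i$. It is joined to $t_j$ by an edge of capacity 1 in each direction.

Sink $t_j$ obtains all $Y_i$ with $i\ne j$ from its own source nodes. Divide the source block into $q$ nearly equal parts. For the $j$-th part, $t_j$ sends $\bigoplus_{i\ne j}Y_i$ to the center and $t_{j+1}$ sends $Y_j$, with subscripts modulo $q$. The center returns $Y_1\oplus\dots\oplus Y_q$ to all sinks. Each edge into the center carries rate $2/q\le1/\beta$, so the source is transmissible.

Consider a separated code over $\alpha\mathcal N$. Let $\mathcal I_i$ be the set of indices that are computed by the nodes $s_{ji}$, $j\ne i$, and addressed to $t_i$. The sets $\mathcal I_i$ are disjoint. All other indices addressed to $t_i$ are functions of the sequences other than $Y_i$. By Fano's inequality, $\mathcal I_i$ has total rate at least 1 in the limit. The total rate of $\bigcup_i\mathcal I_i$ is thus at least $q$.

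Now replace the indices by independent uniform strings. Let branch $j$ consist of $t_j$ and its source nodes. The members of $\bigcup_i\mathcal I_i$ that originate in branch $j$ must be recovered outside it, and the only edge leaving the branch is $(t_j,v_0)$. Condition on the indices originating outside the branch. Fano's inequality then bounds the total rate of these members by $\alpha/\beta$ in the limit. Summing over $j$ gives $q\le q\alpha/\beta$, so $\alpha\ge\beta$. ∎

## V. Undirected Networks

In an undirected network, the capacity of each link may be divided freely between its two directions. We call a source transmissible, separable or routable over such a network if it is so for some division.

**Theorem 5.1.** If $X_\Phi$ is transmissible over an undirected network $\mathcal N$, then it is routable over $2\mathcal N$. No smaller constant suffices for all networks and sources, even if only separability is required.

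*Proof.* By Lemma 2.2, condition (3) holds for some division. It continues to hold if each direction is given the full capacity of the link. The resulting network is symmetric and is a division of $2\mathcal N$. Corollary 3.1 gives the first assertion.

For the second, take the star of Example 2, with capacity $1+2/q$ on the links at the center and capacity 1 on the other links. The code given there shows that the source is transmissible. In a separated code, the argument of Example 2 shows that the edges into the center need total capacity at least $q$. Each edge $(v_0,t_i)$ needs capacity at least 1, because $Y_i$ is independent of the sources in branch $i$. Hence separability over $\alpha\mathcal N$ requires $\alpha\ge2q/(q+2)$, which tends to 2 as $q\to\infty$. ∎

**Remark 5.1.** For a single source, the upper bound in Theorem 5.1 is that of [9]. The theorem shows that arbitrary correlation does not increase this bound, and that correlation makes it sharp.
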